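\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\ES}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator*{\argmin}{arg\,min}
\title{\bfseries Exact Multiclass Omniprediction\\by Minimizing One Matching Loss}
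\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An omnipredictor is a single forecast that, after postprocessing, competes with the best comparator for each loss in a family. Bateni, Hadizadeh, Hajiaghayi, JafariRaviz, and Taherijam~\citep{bhhjt} showed that, for $K$ classes and matching losses with $1/\beta$-strongly convex entropies, some $\beta$-Lipschitz function of $K-1$ linear scores is an exact omnipredictor against linear comparators. They asked whether this link can be the gradient of a convex function, whether exactness survives when actions are bounded, and whether a quadratic sample bound holds for every $K$. We answer all three questions.

The link can be a convex gradient, with the same slope and score count. Moreover, the forecast is an ordinary fitted generalized linear model: for every distribution there is one matching loss all of whose risk minimizers are exact omnipredictors. This holds for every convex family of entropies with equicontinuous links, on any compact convex label set, and the link lies in the closure of the target links. With bounded actions and features in a Euclidean ball, $K-1$ scores remain exact for every compact family of continuous links and every tie-breaking rule.

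For smooth entropies and $K\ge4$, the dimension-free sample complexity is $\Theta(\varepsilon^{-(K+1)/2})$, and $K-1$ scores attain it. The previous upper bound was $O(\varepsilon^{-(K-1)})$. We show that this larger bound is optimal if the link must be Lipschitz.
\end{abstract}

\section{Introduction}
A generalized linear model is trained for one loss. Its link determines a convex matching loss, and its coefficients minimize the expectation of that loss. An omnipredictor~\citep{gopalan2022} must instead serve a whole family of losses, each with its own best linear comparator. Known constructions meet this demand by enlarging the model, for instance by combining many linear predictors or by randomizing the forecast.

Hu, Tian, and Yang~\citep{hty2025} asked whether such an enlargement is needed. Bateni et al.~\citep{bhhjt} showed that it is not for binary labels. For $K$ classes they found an exact omnipredictor
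\[
 p(x)=\rho(Wx)
\]
with the optimal number of linear scores. Their multiclass link $\rho$, however, is only known to be Lipschitz. For $K\ge3$ their proof does not make it monotone or give it a matching loss, and their theorem requires unrestricted actions. We show that an exact omnipredictor can be found among the very models it competes with, and we then use this fact to treat bounded actions and to determine the sample complexity.

\subsection{Main theorems}
The existence theorems come first, for global and then for bounded actions. Two counterexamples and the sample bounds follow.

\paragraph{Global actions.}
We identify a label $Y$ with a vertex $e_j$ of the simplex $\Delta_K$. Put $u=\one/K$, $H=\one^\perp$, and $m=K-1$. Throughout, $\cW$ is a nonempty compact convex set of linear maps $\R^d\to H$, so its members have rank at most $\min\{d,K-1\}$. An \emph{entropy} is a continuous strictly convex function $\Phi$ on $\Delta_K$. Its potential, link, and matching loss at an action $a\in H$ are
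\[
 G_\Phi(a)=\max_{q}\{\ip qa-\Phi(q)\},\qquad
 q_\Phi(a)=u+\nabla G_\Phi(a),\qquad
 \ell_\Phi(a,y)=G_\Phi(a)-\ip ya .
\]
The point $q_\Phi(a)$ is the unique maximizer. A forecast $p$ incurs the loss
\begin{equation}\label{eq:loss}
 L_\Phi(p,y)=-\Phi(p)-\Phi'(p;y-p)\in(-\infty,+\infty],
\end{equation}
where $\Phi'$ is the one-sided directional derivative. If $\Phi$ is differentiable at $p$, this is the loss of the Bayes action $\nabla\Phi(p)\in H$.

A \emph{gradient link} is a map $\rho=u+\nabla G:H\to\Delta_K$ with $G$ convex and continuously differentiable. A \emph{fitted forecast} of $\rho$ is
\begin{equation}\label{eq:fit}
 P=\rho(WX),\qquad W\in\argmin_{V\in\cW}\E\big[G(VX)-\ip Y{VX}\big].
\end{equation}
As in~\citep{bhhjt}, $\cE_\beta$ denotes the $1/\beta$-strongly convex entropies that are differentiable on the relative interior of each face.

\begin{theorem}[Convex-gradient existence]\label{thm:main}
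Let $\E\|X\|<\infty$ and $\beta>0$. There is a $\beta$-Lipschitz gradient link each of whose fitted forecasts $P$ satisfies
\[
 \E L_\Phi(P,Y)\le\min_{V\in\cW}\E\ell_\Phi(VX,Y)
 \qquad\text{for all }\Phi\in\cE_\beta .
\]
All these losses are integrable, and $\Pr(P_j=0,\,Y=e_j)=0$ for every $j$. Strong convexity may be measured in any norm on $H$; the link is then $\beta$-Lipschitz from the dual norm to that norm.
\end{theorem}

\paragraph{Arbitrary convex families.}
The definitions above still make sense when $\Delta_K$ is replaced by a nonempty compact convex set $\cC$ in a Euclidean space and $Y$ takes values in $\cC$. In that case $u+H$ is the affine hull of $\cC$, with $u\perp H$. For a family $\cF$ of entropies, let $\cQ(\cF)$ be the closure of $\{q_\Phi:\Phi\in\cF\}$ under locally uniform convergence. Write
\[
 D_\Phi(p,a)=\Phi(p)+G_\Phi(a)-\ip pa\ge0 .
\]

\begin{theorem}[One loss from the family suffices]\label{thm:family}
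Let $\E\|X\|<\infty$, and let $\cF$ be a nonempty convex family of entropies on $\cC$ whose links are equicontinuous. There is a gradient link $\rho\in\cQ(\cF)$ each of whose fitted forecasts $P$ satisfies
\begin{equation}\label{eq:family}
 \E L_\Phi(P,Y)+\E D_\Phi(P,VX)\le\E\ell_\Phi(VX,Y)
 \qquad(\Phi\in\cF,\ V\in\cW).
\end{equation}
If $\cF$ is compact in the uniform norm, equicontinuity is automatic and $\rho=q_\Psi$ for some $\Psi\in\cF$.
\end{theorem}

\paragraph{Bounded actions.}
Let $\|X\|\le L$ almost surely, and allow any $Y\in\Delta_K$. Let $\cA\subset H$ be compact and convex, with $0$ in its interior, and suppose $Vx\in\cA$ whenever $V\in\cW$ and $\|x\|\le L$. For a continuous convex $G:\cA\to\R$, put $\ell_G(a,y)=G(a)-\ip ya$. A \emph{Bayes rule} is any Borel map $k:\Delta_K\to\cA$ such that $k(q)$ minimizes $\ell_G(\cdot,q)$. A \emph{target link} is a continuous map $\sigma:\cA\to\Delta_K$ that equals $u+\nabla G_\sigma$ on the interior of $\cA$, for a continuous convex $G_\sigma$ with $G_\sigma(0)=0$.

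\begin{theorem}[Bounded multiclass actions]\label{thm:bounded}
Fix any $K\ge2$.
\begin{enumerate}
\item[(a)] For every $\varepsilon>0$ there is a $1/(4\varepsilon)$-Lipschitz gradient link whose fitted forecast $P$ satisfies, for all continuous convex $G$ and all Bayes rules $k$ for $G$,
\begin{equation}\label{eq:bounded}
 \E\ell_G(k(P),Y)\le\min_{V\in\cW}\E\ell_G(VX,Y)+\varepsilon .
\end{equation}
\item[(b)] Let $\cS$ be a nonempty family of target links, compact in the uniform norm. There are $W\in\cW$ and a Borel map $\rho:\cA\to\Delta_K$ such that $P=\rho(WX)$ satisfies \eqref{eq:bounded} with $\varepsilon=0$, for all $G_\sigma$ with $\sigma\in\cS$ and all their Bayes rules. On the interior of $\cA$, the map $\rho-u$ is the gradient of a convex function. If $\cW$ is the Frobenius ball of radius $R$ and $\cA$ is the Euclidean ball of radius $LR$, it can be chosen to be a subgradient of that function on all of $\cA$.
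\end{enumerate}
\end{theorem}

The hypotheses behind exactness cannot simply be removed. We show this in the scalar binary model $\cC=[0,1]$, which is the case $K=2$ up to an affine change of coordinates.

\begin{proposition}[Limits of exactness]\label{prop:limits}
In each of the following settings there is a law on $\R^2\times\{0,1\}$ for which no measurable function of one linear score is an exact omnipredictor.
\begin{enumerate}
\item[(i)] Features and weights lie in Euclidean balls of radius $\sqrt2$, actions lie in $\R$ or in $[-2,2]$, and the targets form a certain convex family of $C^1$ entropies whose links are not equicontinuous.
\item[(ii)] Features lie in $[-1,1]^2$, weights lie in the unit $\ell_1$ ball, actions lie in $[-1,1]$, and there are two affine target links.
\end{enumerate}
\end{proposition}

\paragraph{Sample upper and lower bounds.}
Let $\cW$ be the Frobenius ball of radius $R$. The smooth family $\cE(\beta,\lambda,M)$ of~\citep{bhhjt} consists of the members of $\cE_\beta$ that extend to convex $C^1$ functions near $\Delta_K$ and whose gradients on $\Delta_K$ are $\lambda$-Lipschitz and bounded by $M$. Call a learner \emph{$\varepsilon$-accurate} if, for every $d$ and every law with $\|X\|\le L$, with probability at least $3/4$ over an i.i.d.\ sample its output $p:\R^d\to\Delta_K$ satisfies
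\[
 \E L_\Phi(p(X),Y)\le\min_{\|V\|_F\le R}\E\ell_\Phi(VX,Y)+\varepsilon
 \qquad\text{for all }\Phi\in\cE(\beta,\lambda,M).
\]

\begin{theorem}[Optimal sample exponents]\label{thm:samples}
Fix $K\ge4$, $L,R,\beta>0$, and $\lambda,M>1/\beta$. As $\varepsilon\downarrow0$, the least sample size of an $\varepsilon$-accurate learner is as follows.
\begin{enumerate}
\item[(a)] For arbitrary measurable outputs it is $\Theta(\varepsilon^{-(K+1)/2})$. A deterministic learner with output $\rho(Wx)$ and $\|W\|_F\le R$ attains this bound.
\item[(b)] For outputs $\rho(Wx)$ with $\|W\|_F\le R$ and $\rho$ $B$-Lipschitz, where $B\ge\beta$ is fixed, it is $\Theta(\varepsilon^{-(K-1)})$. The bound is attained with $\rho=q_\Psi$ and $\Psi\in\cE(\beta,\lambda,M)$.
\end{enumerate}
The constants depend only on the fixed parameters. Both lower bounds hold in dimension $d=K-1$ and allow randomized learners. The upper bounds do not need $\lambda,M>1/\beta$.
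\end{theorem}

\subsection{Significance and comparison}
\paragraph{Omniprediction as loss minimization.}
Theorem~\ref{thm:main} retains every conclusion of the main theorem of Bateni et al.~\citep[Theorem~1.2]{bhhjt} under the same hypotheses. It adds that the link is a convex gradient, hence cyclically monotone, and that the coefficients solve the convex program \eqref{eq:fit}. For $K\ge3$, their paper obtains a convex-gradient link only on Dirichlet dictionaries, which have at most $d+1$ points. By their Theorem~1.3, neither the score count nor the slope can be lowered. Theorem~\ref{thm:family} shrinks the remaining resource, the class of links, to the closure of the target links.

\paragraph{Bounded actions.}
Bounded actions are the convention of Hu, Tian, and Yang~\citep{hty2025}. Exactness under this convention was known for $K=2$~\citep{bhhjt}. Theorem~\ref{thm:bounded}(b) contains that result, including monotonicity of the link, and extends it to every $K$.

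\paragraph{The statistical price of a Lipschitz link.}
For $K\ge4$ the sample exponent was known to lie between $2$ and $K-1$~\citep{bhhjt}. Theorem~\ref{thm:samples} shows that it is $(K+1)/2$. Restricting the forecast to $K-1$ scores leaves this exponent unchanged, while restricting its slope raises the exponent to $K-1$. Table~\ref{tab} summarizes the comparison.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}p{0.29\textwidth}p{0.28\textwidth}p{0.36\textwidth}@{}}
\toprule
Setting & Bateni et al.~\citep{bhhjt} & This paper\\
\midrule
Link for $\cE_\beta$ & $\beta$-Lipschitz map & $\beta$-Lipschitz convex gradient\\
Link for a convex subfamily & $\beta$-Lipschitz map & Limit of target links\\
Exact, bounded actions & $K=2$ & Every $K$\\
Samples, any link & $\Omega(\varepsilon^{-2})$, $O(\varepsilon^{-(K-1)})$ & $\Theta(\varepsilon^{-(K+1)/2})$\\
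Samples, Lipschitz link & $\Omega(\varepsilon^{-2})$, $O(\varepsilon^{-(K-1)})$ & $\Theta(\varepsilon^{-(K-1)})$\\
\bottomrule
\end{tabular}
\caption{All upper bounds use at most $K-1$ linear scores. The sample bounds are for $K\ge4$.}
\label{tab}
\end{table}

\paragraph{The improvement and its scope.}
We settle three of the four questions in~\citep[Section~6]{bhhjt}. The fourth, on polynomial-time learning, is not addressed. The loss in Theorem~\ref{thm:main} depends on the distribution and is selected by a fixed-point argument, and our learners search a net. We do not optimize the dependence of the sample bounds on $K$ or on the regularity parameters.

\subsection{Related work}
\paragraph{Omniprediction and its sample complexity.}
Gopalan et al.~\citep{gopalan2023} derived omniprediction from residual tests. The certificate we use is the one-sided version of these tests, called the omnigap in~\citep{hty2025}. Near-optimal binary rates without an architectural constraint appear in~\citep{okk2025,noarov2026}. For multiclass generalized linear losses, Hu, Tian, and Yang~\citep{hty2026} used about $\varepsilon^{-(K+1)}$ samples. Rivkin, Okoroafor, and Kim~\citep{rivkin2026} reduced this to $\widetilde O(\varepsilon^{-\max\{K-1,(K+2)/2\}})$ by smoothing the tests and chaining. Their forecasts are randomized and their entropies need not be smooth, so their upper bound and ours are incomparable. We also smooth and chain, but our forecast is a deterministic function of $K-1$ scores.

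Rivkin et al.\ further prove hidden-sign lower bounds for Lipschitz losses and for proper losses, against comparators that report probabilities. Liu, Luo, and Ratliff~\citep{liu2026} perturb a binary proper loss after seeing the outcomes. Our lower bound for Lipschitz links uses both devices against linear scores, together with a topological covering argument. Our unrestricted lower bound is a standard application of Assouad's method~\citep{tsybakov2009}.

\paragraph{Learning a link or a loss.}
Matching losses are Fenchel--Young losses up to a label term~\citep{blondel2020}. Learning the link along with the weights goes back to the Isotron~\citep{kalai2009}. Nock and Menon~\citep{nock2020} view this as learning the loss, and Lam et al.~\citep{lam2023} fit multiclass links that are convex gradients. These works do not give omniprediction guarantees. Hu, Tian, and Yang~\citep{hty2026} give a counterexample for multiclass isotonic regression. It does not affect our construction, in which the link is not obtained by regression.

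\paragraph{The tools we use.}
Our existence proof rests on the Knaster--Kuratowski--Mazurkiewicz (KKM) lemma~\citep{kkm1929}, applied as in the proof of Ky Fan's inequality~\citep{fan1972}. Seeking a fixed point among the weights of a convex program recalls Negishi's treatment of market equilibrium~\citep{negishi1960}. Ky Fan's inequality has been used in defensive forecasting to choose the forecast of a single round~\citep{chernov2010}. For bounded actions we follow the limit-and-slack argument of~\citep[Appendix~A.2]{bhhjt}; the new steps concern ties and boundary scores.

\paragraph{Organization.}
Section~\ref{sec:model} discusses conventions and examples. Sections~\ref{sec:tech} and~\ref{sec:stat} outline the population and statistical arguments. Appendix~\ref{app:global} proves Theorems~\ref{thm:main} and~\ref{thm:family}. Appendix~\ref{app:bounded} treats bounded actions and the counterexamples. Appendices~\ref{app:upper} and~\ref{app:lower} prove Theorem~\ref{thm:samples}.

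\section{Conventions, Examples, and Consequences}\label{sec:model}
\subsection{The loss at the boundary}
Formula \eqref{eq:loss} covers both conventions of~\citep{bhhjt}. For an entropy that is $C^1$ up to the boundary, it is their finite canonical loss
\[
 L_\Phi(p,y)=-\Phi(p)+\ip{\nabla\Phi(p)}{p-y}.
\]
For $\Phi\in\cE_\beta$ and $p_j>0$, the direction $e_j-p$ is tangent to the smallest face containing $p$, so $L_\Phi(p,e_j)$ is their facewise loss. They assign $+\infty$ when $p_j=0$. Since Theorem~\ref{thm:main} gives this event probability zero, the theorem holds verbatim under their convention. For a general entropy with a kink at $p$, formula \eqref{eq:loss} resolves the tie in the forecaster's favor. Theorem~\ref{thm:bounded} makes no such concession.

\subsection{Examples}
\paragraph{Finitely many losses.}
The convex hull of entropies $\Phi_1,\dots,\Phi_N$ is compact. Hence there is a mixture $\sum_i\theta_i\Phi_i$ whose fitted model is at least as good, for each $\Phi_i$, as the model fitted to $\Phi_i$. No uniform curvature bound is needed. For log loss and the quadratic loss together, one mixing weight describes the link.

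\paragraph{Inherited structure.}
Any property of the links of $\cF$ that survives locally uniform limits passes to the omnipredictor. For example, if the entropies are invariant under permuting the classes, the link is equivariant, even though the data have no symmetry.

\paragraph{Other label and action sets.}
With $\cC=[0,1]^m$, Theorem~\ref{thm:family} handles $m$ binary labels with $m$ scores, for entropies that may couple the coordinates. With $\cA$ the projection of $[-1,1]^K$ onto $H$, Theorem~\ref{thm:bounded} handles features in the unit ball and comparator matrices with rows of norm at most one, the comparator class of~\citep{hty2026}. Projecting loses nothing, since a matching loss with a simplex-valued link is unchanged when a multiple of $\one$ is added to the action.

\subsection{The link class cannot be reduced}
Let $\Phi$ be a $C^1$ entropy. Take $X$ standard Gaussian on $H$, $\cW=\{I\}$, and $\E[Y\mid X]=q_\Phi(X)$. The comparator is then Bayes optimal, and $L_\Phi$ is strictly proper. Exactness therefore forces a continuous link to equal $q_\Phi$. So for a family $\cF$ of $C^1$ entropies, a closed class of continuous links that works for all laws and coefficient sets must contain $\cQ(\cF)$.

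\section{Our Approach and Techniques}\label{sec:tech}
\subsection{Global actions: a fixed point among losses}
Bateni et al.\ fit the link by least squares and find the coefficients by a fixed point. They test the fit by composing the link with proximal maps. In two or more dimensions a composition of convex gradients need not be a gradient, so this method does not stay within gradient links. We exchange the two roles: the coefficients come from convex minimization, and the link comes from a fixed point.

Let $P_\rho$ be the fitted forecast of a gradient link $\rho$. For a differentiable target $\Phi$, its regret is at most
\[
 \Gamma_\Phi(\rho)=\max_{V\in\cW}\E\ip{P_\rho-Y}{\nabla\Phi(P_\rho)-VX}.
\]
This quantity is affine in $\Phi$. It is also nonpositive when $\rho=q_\Phi$. Indeed, for an interior forecast we then have $\nabla\Phi(P_\rho)=WX$, and the inequality is the optimality condition for $W$.

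Consequently the model fitted to a mixture of entropies passes the test of at least one component of that mixture. This is the hypothesis of the KKM lemma, which yields a mixture that passes the tests of all components. Compactness extends the conclusion to infinite families. The lemma needs only lower semicontinuity, and the loss \eqref{eq:loss} is lower semicontinuous. Boundary forecasts therefore need no separate analysis.

\subsection{Bounded actions: ties and boundary scores}
As the slope bound grows, the forecasts converge in law to a possibly randomized exact omnipredictor. If it beats every comparator strictly, so does a forecast far enough along the sequence. Otherwise it coincides with a target model wherever that model's score is interior.

Two difficulties appear for $K\ge3$. First, the Bayes action can be ambiguous on a whole hypersurface of forecasts, along which a Bayes rule may vary arbitrarily. We approximate any such rule by smooth convex gradients, by bending the hypersurface slightly before smoothing (Lemma~\ref{lem:ties}). Second, the limit may remain random on a continuum of boundary scores. A boundary score determines the feature vector, so there we can report the true conditional mean.

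\section{Learning with and without a Slope Bound}\label{sec:stat}
\paragraph{The upper bound.}
Smoothing an entropy at scale $h$ changes its values by $O(h^2)$ and leaves about $h^{-m}$ effective parameters. By Theorem~\ref{thm:family}, the link can be sought in the same smoothed family as the tests. Uniform convergence then costs $h^{1-m/2}/\sqrt n$, which equals $h^2$ when $n=h^{-(m+2)}$.

Smoothing changes gradients by order $h$, however, so this forecast may still have regret of order $h$ for the original losses. We divide the simplex into cells of diameter $h$, split each cell once by a ball chosen from data, and report the mean label of each piece. If the residual has correlation $b$ with some ball, discarding the position within a cell loses $O(hb)$, while the split gains $\Omega(b^2)$ for every strongly convex entropy. The net loss is $O(h^2)$.

\paragraph{The lower bound for Lipschitz links.}
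The last step merges nearby forecasts, which a Lipschitz link cannot do everywhere. By Brouwer's theorem, an accurate Lipschitz forecast covers a ball of probabilities. On a feature grid of spacing $\delta$, it must therefore spread unseen points over order $\delta^{-m}$ separated locations. A loss chosen after training exploits each location separately and causes regret of order $\delta$.

\section{Further Questions}
How does the sample complexity interpolate between the two rates of Theorem~\ref{thm:samples} when the slope bound grows with $1/\varepsilon$? Can the faster rate be attained by a discontinuous link that is still cyclically monotone? In Theorem~\ref{thm:bounded}(b), can the link be made cyclically monotone on the boundary for every admissible $\cW$ and $\cA$?

\appendix
\section{Proofs for global actions}\label{app:global}
We work on a general compact convex set $\cC$. Links carry the topology of locally uniform convergence, which is metrizable. A limit of gradient links is a gradient link, as one sees by normalizing $G(0)=0$ and integrating along segments.

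The map $\Phi\mapsto q_\Phi$ is continuous when entropies carry the uniform norm. Indeed, if $\Phi_n\to\Phi$ and $a_n\to a$, every limit point of $q_{\Phi_n}(a_n)$ maximizes $\ip qa-\Phi(q)$, and so equals $q_\Phi(a)$.

\subsection{The fitted forecast}
\begin{lemma}\label{lem:fit}
For every gradient link $\rho$, the minimum in \eqref{eq:fit} is attained. A map $W\in\cW$ is a minimizer if and only if
\begin{equation}\label{eq:foc}
 \E\ip{\rho(WX)-Y}{(V-W)X}\ge0\qquad(V\in\cW).
\end{equation}
All minimizers give the same forecast $P_\rho$ almost surely. If gradient links $\rho_n$ converge to $\rho$, a subsequence of $P_{\rho_n}$ converges to $P_\rho$ almost surely.
\end{lemma}
\begin{proof}
The gradient of $G$ is bounded and $\E\|X\|<\infty$. So the risk in \eqref{eq:fit} is finite, convex, and differentiable under the expectation. This gives attainment and \eqref{eq:foc}.

If $W$ and $W'$ are minimizers, the difference of their risks is
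\[
 0=\E\big[G(W'X)-G(WX)-\ip{\rho(WX)}{(W'-W)X}\big]+\E\ip{\rho(WX)-Y}{(W'-W)X}.
\]
The first integrand and the second expectation are nonnegative, so the first integrand vanishes almost surely. The tangent plane of $G$ at $WX$ thus also supports $G$ at $W'X$, and $\rho(W'X)=\rho(WX)$.

Finally, take minimizers $W_n$ for $\rho_n$ and a subsequence with $W_n\to W$. Then $\rho_n(W_nX)\to\rho(WX)$ pointwise. By dominated convergence \eqref{eq:foc} holds for $(\rho,W)$, so the limit is $P_\rho$.
\end{proof}

\subsection{The certificate}
For $p,y\in\cC$, monotonicity of convex difference quotients gives
\begin{equation}\label{eq:c}
 c_\Phi(p,y):=-\Phi'(p;y-p)=\sup_{0<t\le1}\frac{\Phi(p)-\Phi(p+t(y-p))}t .
\end{equation}
As a supremum of continuous functions, $c_\Phi$ is lower semicontinuous. The choice $t=1$ shows that it is bounded below. From the definitions,
\begin{equation}\label{eq:identity}
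 L_\Phi(p,y)+D_\Phi(p,a)-\ell_\Phi(a,y)=c_\Phi(p,y)+\ip{y-p}a .
\end{equation}
Since $G_\Phi$ is Lipschitz, $D_\Phi(P_\rho,VX)$ and $\ell_\Phi(VX,Y)$ are integrable. Hence $P_\rho$ satisfies \eqref{eq:family} for $\Phi$ and all $V$ exactly when $\Gamma_\Phi(\rho)\le0$, where
\[
 \Gamma_\Phi(\rho)=\E c_\Phi(P_\rho,Y)+\max_{V\in\cW}\E\ip{Y-P_\rho}{VX}\in(-\infty,+\infty].
\]

\begin{lemma}\label{lem:gamma}
For entropies $\Phi,\Phi_i$ and gradient links $\rho$:
\begin{enumerate}
\item[(i)] $\Gamma_\Phi(\rho)$ is lower semicontinuous in $\rho$;
\item[(ii)] $\Gamma_{\sum_i\theta_i\Phi_i}(\rho)=\sum_i\theta_i\Gamma_{\Phi_i}(\rho)$ for finitely many positive weights with sum one;
\item[(iii)] $\Gamma_\Phi(q_\Phi)\le0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $\rho_n\to\rho$. Pass to a subsequence that realizes the lower limit, and then to one with $P_{\rho_n}\to P_\rho$ almost surely. Fatou's lemma and lower semicontinuity of $c_\Phi$ handle the first term. The second term changes by at most $\max_V\|V\|_F\,\E[\|P_{\rho_n}-P_\rho\|\|X\|]$, which tends to zero.

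(ii) Directional derivatives respect positive linear combinations. No $c_{\Phi_i}$ takes the value $-\infty$, and the second term of $\Gamma_\Phi$ does not involve $\Phi$.

(iii) If $p=q_\Phi(a)$, maximality gives $\Phi(p+t(y-p))-\Phi(p)\ge t\ip{y-p}a$. So $c_\Phi(p,y)\le\ip{p-y}a$ by \eqref{eq:c}. For the fitted forecast $P=q_\Phi(WX)$ it follows that
\[
 \Gamma_\Phi(q_\Phi)\le\max_{V\in\cW}\E\ip{P-Y}{(W-V)X},
\]
and the right side is zero by \eqref{eq:foc}.
\end{proof}

\subsection{Selecting the loss}
We use the KKM lemma~\citep{kkm1929} in the following form. Let $C_1,\dots,C_N$ be closed subsets of $\Delta_N$, and suppose every $\theta\in\Delta_N$ lies in some $C_i$ with $\theta_i>0$. Then the sets $C_i$ have a common point.

\begin{proof}[Proof of Theorem~\ref{thm:family}]
Fix $\Phi_1,\dots,\Phi_N\in\cF$. For $\theta\in\Delta_N$ put $\Phi_\theta=\sum_i\theta_i\Phi_i\in\cF$, and let
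\[
 C_i=\{\theta\in\Delta_N:\Gamma_{\Phi_i}(q_{\Phi_\theta})\le0\}.
\]
These sets are closed, by Lemma~\ref{lem:gamma}(i) and continuity of $\theta\mapsto q_{\Phi_\theta}$. Parts (ii) and (iii) give
\[
 \sum_{i:\theta_i>0}\theta_i\,\Gamma_{\Phi_i}(q_{\Phi_\theta})=\Gamma_{\Phi_\theta}(q_{\Phi_\theta})\le0 ,
\]
so $\theta\in C_i$ for some $i$ with $\theta_i>0$. The KKM lemma provides a $\theta$ that lies in every $C_i$.

Thus the closed sets $\{\rho\in\cQ(\cF):\Gamma_\Phi(\rho)\le0\}$, indexed by $\Phi\in\cF$, have the finite intersection property. The links are equicontinuous and take values in $\cC$, so $\cQ(\cF)$ is compact by the Arzel\`a--Ascoli theorem. Some $\rho$ therefore belongs to all these sets, which proves \eqref{eq:family}.

If $\cF$ is compact, so is its continuous image $\{q_\Phi:\Phi\in\cF\}$. This image is then equicontinuous and equals $\cQ(\cF)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
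The family $\cE_\beta$ is convex for any choice of norm. For $\Phi\in\cE_\beta$, adding the optimality inequalities at $q_\Phi(a)$ and $q_\Phi(b)$ gives, in that norm,
\[
 \|q_\Phi(a)-q_\Phi(b)\|^2\le\beta\ip{q_\Phi(a)-q_\Phi(b)}{a-b}.
\]
So every target link, and hence every member of $\cQ(\cE_\beta)$, is $\beta$-Lipschitz from the dual norm. Theorem~\ref{thm:family} now gives the comparison. The forecast loss is bounded below and has finite expectation, so it is integrable.

A large multiple of $\sum_jq_j\log q_j$ belongs to $\cE_\beta$. For this entropy $L_\Phi(p,e_j)=+\infty$ when $p_j=0$. Its risk is finite, so $\Pr(P_j=0,\,Y=e_j)=0$.
\end{proof}

\section{Proofs for bounded actions}\label{app:bounded}
\subsection{Arbitrary tie-breaking}
\begin{lemma}\label{lem:ties}
Let $U$ and $Y$ be random vectors in $\Delta_K$ such that
\begin{equation}\label{eq:tests}
 \E\ip{U-Y}{\nabla F(U)}\le0\qquad\text{for every convex }C^1\text{ function }F:\R^K\to\R .
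\end{equation}
Let $\Phi:\R^K\to\R$ be convex and $A$-Lipschitz, and let $k$ be Borel with $k(q)\in\partial\Phi(q)$ for all $q\in\Delta_K$. Then $\E\ip{U-Y}{k(U)}\le0$.
\end{lemma}
\begin{proof}
The Moreau envelope $\Phi^t(q)=\min_z\{\Phi(z)+\|q-z\|^2/(2t)\}$ is convex and $A$-Lipschitz, and its gradient is $1/t$-Lipschitz. At the point $q+tk(q)$ the minimizer is $z=q$, so
\begin{equation}\label{eq:moreau}
 \nabla\Phi^t(q+tk(q))=k(q).
\end{equation}
Fix a smooth compactly supported $v:\R^K\to\R^K$. Let $b$ bound the operator norm of the Hessian of $\ip av$ for all unit vectors $a$, and define
\[
 F_t(q)=\Phi^t(q+tv(q))+\tfrac12tAb\|q\|^2 .
\]
The function $\Phi^t$ is a supremum of affine functions whose slopes $a$ satisfy $\|a\|\le A$. For each such $a$, the function $\ip a{q+tv(q)}+\frac12tAb\|q\|^2$ is convex. Hence $F_t$ is convex, and it is clearly $C^1$.

By the chain rule, $\nabla F_t(q)=\nabla\Phi^t(q+tv(q))+O(t)$ uniformly on $\Delta_K$. Comparison with \eqref{eq:moreau} gives $\|\nabla F_t(q)-k(q)\|\le\|v(q)-k(q)\|+O(t)$. Apply \eqref{eq:tests} to $F_t$ and let $t\downarrow0$ to get
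\[
 \E\ip{U-Y}{k(U)}\le\sqrt2\,\E\|v(U)-k(U)\| .
\]
Smooth compactly supported functions are dense in $L^1$ of the law of $U$, so the right side can be made arbitrarily small.
\end{proof}

Let $A=\max_{a\in\cA}\|a\|$ and $G^*(q)=\max_{a\in\cA}\{\ip qa-G(a)\}$ for $q\in\R^K$. The function $G^*$ is convex and $A$-Lipschitz, and every Bayes rule selects subgradients of it. So any $U$ obeying \eqref{eq:tests} satisfies
\begin{equation}\label{eq:risk}
 \E\ell_G(k(U),Y)=-\E G^*(U)+\E\ip{U-Y}{k(U)}\le-\E G^*(U).
\end{equation}
For comparators we use the identity
\begin{equation}\label{eq:slack}
 \E\ell_G(VX,Y)+\E G^*(U)=\E\big[G(VX)+G^*(U)-\ip U{VX}\big]+\E\ip{U-Y}{VX},
\end{equation}
in which the bracket is nonnegative.

\subsection{Proof of Theorem~\ref{thm:bounded}}
\begin{proof}[Proof of part (a)]
For $B>0$, apply Theorem~\ref{thm:family} to the convex family of entropies $F(q)+\|q-u\|^2/(2B)$, with $F$ as in \eqref{eq:tests}. Their links are $B$-Lipschitz. By \eqref{eq:identity}, the resulting forecast $P_B=p_B(X)$ satisfies, for all $F$ and $V$,
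\[
 \E\ip{P_B-Y}{\nabla F(P_B)}+\E\ip{Y-P_B}{VX}\le\frac1B\E\ip{Y-P_B}{P_B-u}\le\frac1{4B}.
\]
The last step uses $\ip{y-p}{p-u}\le\|y-u\|^2/4$. Multiplying $F$ by a large constant shows that $P_B$ obeys \eqref{eq:tests}. Taking $F=0$ gives
\begin{equation}\label{eq:ma}
 \E\ip{P_B-Y}{VX}\ge-\frac1{4B}\qquad(V\in\cW).
\end{equation}
Now \eqref{eq:risk} and \eqref{eq:slack} prove the claim with $B=1/(4\varepsilon)$.
\end{proof}

\begin{proof}[Proof of part (b)]
\emph{The limit.} Choose integers $B\to\infty$ along which $p_B(x)$ converges at each of the countably many atoms $x$ of $X$, and $(X,Y,P_B)$ converges in law to a triple $(X,Y,Q)$. All these variables lie in a fixed compact set. So $Q$ obeys \eqref{eq:tests}, and \eqref{eq:ma} gives $\E\ip{Q-Y}{VX}\ge0$ for all $V\in\cW$.

Let $\eta:\R^d\to\Delta_K$ be a Borel version of $\E[Y\mid X]$. We claim that
\begin{equation}\label{eq:cond}
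 \E[Y\mid X,Q]=\eta(X).
\end{equation}
For bounded continuous $f$ we have $\E[f(X,P_B)(Y-\eta(X))]=0$. The law of $X$ is fixed, so replacing $\eta$ by a continuous $\widetilde\eta$ changes this expectation, and its counterpart for $Q$, by at most $\|f\|_\infty\E\|\eta(X)-\widetilde\eta(X)\|$. Pass to the limit with $\widetilde\eta$, and then let $\widetilde\eta\to\eta$ in $L^1$. This gives $\E[f(X,Q)(Y-\eta(X))]=0$, which proves \eqref{eq:cond}.

Integration along segments from $0$ bounds both $\|G_\sigma-G_{\sigma'}\|_\infty$ and $\|G^*_\sigma-G^*_{\sigma'}\|_\infty$ by $A\|\sigma-\sigma'\|_\infty$. Therefore
\[
 \gamma=\min_{\sigma\in\cS,\,V\in\cW}\big\{\E\ell_{G_\sigma}(VX,Y)+\E G_\sigma^*(Q)\big\}
\]
is attained at some $(\sigma_*,V_*)$. By \eqref{eq:slack}, $\gamma\ge0$.

\emph{Positive slack.} Suppose $\gamma>0$. The functions $G^*_\sigma$ form a compact subset of $C(\Delta_K)$, so $\sup_\sigma|\E G^*_\sigma(P_B)-\E G^*_\sigma(Q)|<\gamma$ for some $B$. By \eqref{eq:risk} this $P_B$ is exact, and its link is a gradient link.

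\emph{Zero slack.} Suppose $\gamma=0$, and put $S=V_*X$. By \eqref{eq:risk}, $Q$ satisfies all the required comparisons. The bracket in \eqref{eq:slack} vanishes almost surely at $(\sigma_*,V_*)$. That is, $Q-u$ is a subgradient of $G_{\sigma_*}$ at $S$. In particular, $Q=\sigma_*(S)$ whenever $S$ is interior.

Let $\mathcal B=\{x:\|x\|\le L,\ V_*x\in\partial\cA\}$, a compact set. The map $V_*$ is injective on $\mathcal B$. Indeed, if two distinct points of the feature ball have the same score $a$, their midpoint has norm less than $L$. Then $(1+t)a\in\cA$ for some $t>0$, and $a$ is interior because $0$ is.

Define $\rho(V_*x)=\eta(x)$ for $x\in\mathcal B$, and $\rho=\sigma_*$ on the rest of $\cA$. This map is Borel, since $V_*$ has a continuous inverse on $V_*\mathcal B$. Almost surely, $P=\rho(S)$ equals $Q$ when $X\notin\mathcal B$ and equals $\eta(X)$ when $X\in\mathcal B$. By \eqref{eq:cond}, $k(\eta(X))$ minimizes the conditional risk given $(X,Q)$. So $\E\ell_G(k(P),Y)\le\E\ell_G(k(Q),Y)$ for all $G$ and $k$, and $P$ is exact.

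\emph{The Frobenius ball.} Here $\|V_*x\|=LR$ forces $V_*$ to have rank one and $x$ to be one of two antipodal points. Thus $\mathcal B$ is finite. If $x$ is an atom with $p_B(x)\to c_x$, the portmanteau theorem gives $\Pr(X=x,\ \|Q-c_x\|\le t)\ge\Pr(X=x)$ for all $t>0$. Hence $Q=c_x$ on $\{X=x\}$. Now set $\rho(V_*x)=c_x$ at the atoms in $\mathcal B$, and $\rho=\sigma_*$ elsewhere. Then $\rho(S)=Q$ almost surely. At the scores of these atoms, $\rho-u$ is a subgradient of $G_{\sigma_*}$ by the zero-slack condition. At the other boundary points it is a subgradient by continuity of $\sigma_*$.
\end{proof}

\subsection{The counterexamples}
\begin{proof}[Proof of Proposition~\ref{prop:limits}]
Let $p$ be a measurable function of $w^\top x$, and write $\eta(x)=\Pr(Y=1\mid X=x)$. Excess risks are measured from the Bayes risk.

(i) For $0<\tau\le1$, let $\varphi_\tau(q)$ equal $\tau(q-\frac12)^2$ for $q\le\frac12$ and $2(q-\frac12)^2$ for $q\ge\frac12$. This family is convex, and $\varphi_\tau'$ is a Bayes rule for either action set. With probability $1/2$, let $X$ be uniform on $[0,1]^2$, with $\eta(x)=\frac12+\frac{x_1}4$. Put mass $1/4$ at $(0,0)$ with $\eta=\frac12$, and mass $1/4$ at $(0,-1)$ with $\eta=0$.

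The comparator $(1,\tau)$ is Bayes optimal at both atoms and has conditional excess $\tau^2x_2^2/8$ on the square. Its excess risk is thus at most $\tau^2/16$. If $w_2=0$, the atoms receive a common forecast $p$, whose excess risk is at least $\frac\tau4(p^2+(p-\frac12)^2)\ge\tau/32$. If $w_2\ne0$, then $\eta$ has positive conditional variance given $w^\top X$ on the square. The conditional excess there is at least $2(\max\{p,\frac12\}-\eta)^2$, so the excess risk is at least a positive constant independent of $\tau$. In both cases the comparator wins for small $\tau$.

(ii) Take the links $\sigma_1(t)=(1+t)/4$ and $\sigma_2(t)=(3+t)/4$. With probability $1/20$, let $X$ be uniform on $[-1,1]^2$, with $\eta(x)=\sigma_1(x_1)$. Divide the remaining mass equally between $(1,\pm1)$, with $\eta=\sigma_2(\pm1)$.

For $\sigma_1$, the unique Bayes action is the comparator score $x_1$. Exactness makes $X_1$ a function of $w^\top X$ almost surely, which forces $w_2=0$. The two atoms then receive a common action $a$ for $\sigma_2$, with conditional excess $(a\mp1)^2/8$. The excess risk is at least $19/160$. The comparator score $x_2$ is Bayes optimal for $\sigma_2$ at both atoms and has conditional excess at most $2$ elsewhere. Its excess risk is at most $16/160$.
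\end{proof}

\section{Sample upper bounds}\label{app:upper}
From now on $m=K-1\ge3$. The symbols $c,C$ denote positive constants that depend only on the fixed parameters, and never on $d$. We write $\ES$ for expectation over training data. We use the following standard facts~\citep{vdvw1996,vershynin2018}.
\begin{enumerate}
\item[(F1)] On a convex body in $\R^m$, consider the functions whose derivatives of orders $0,\dots,r-1$ are bounded by $b$ and $b$-Lipschitz. Their logarithmic covering number in the uniform norm at scale $t\le b$ is at most $C(b/t)^{m/r}$~\citep[Theorem~2.7.1]{vdvw1996}.
\item[(F2)] A class bounded by $b$, with empirical $L^2$ covering numbers $N_2(t)$ on $n$ points, has Rademacher average at most $C(t_0+n^{-1/2}\int_{t_0}^b\sqrt{1+\log N_2(t)}\,dt)$ for every $t_0\in(0,b]$ (Dudley). Its expected uniform deviation is at most twice the expected Rademacher average.
\item[(F3)] A subset of Euclidean space with Gaussian width $w$ has logarithmic covering number at most $Cw^2/t^2$ at scale $t$ (Sudakov).
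\item[(F4)] A countable VC-subgraph class of bounded index with envelope $F$ has expected uniform deviation at most $C\sqrt{\E F^2/n}$~\citep[Theorems~2.6.7 and~2.14.1]{vdvw1996}.
\end{enumerate}

\subsection{A learner whose link is a target link}
Let $\cF$ be a nonempty convex family of $c$-strongly convex $C^1$ entropies whose gradients are bounded by $C$ and $C$-Lipschitz. Let $\cN(t)$ be the covering number of these gradients in the uniform norm on $\Delta_K$. For $\Psi\in\cF$ and $W\in\cW$, put $P=q_\Psi(WX)$ and
\[
 \gap(\Psi,W)=\sup_{\Phi\in\cF,\,V\in\cW}\E\ip{P-Y}{\nabla\Phi(P)-VX}.
\]
By \eqref{eq:identity}, the gap bounds the regret of $P$ for every $\Phi\in\cF$.

\begin{lemma}\label{lem:proper}
There is a deterministic learner that uses $n$ samples and returns $(\Psi,W)\in\cF\times\cW$ such that, for every $t_0\in[1/n,1]$,
\[
 \ES\,(\gap(\Psi,W))_+\le C\Big(t_0+\frac{\log(2n)}{\sqrt n}+\frac1{\sqrt n}\int_{t_0}^1\sqrt{\log\cN(t)}\,dt\Big).
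\]
\end{lemma}
\begin{proof}
Adding the first-order conditions of two maximizers and using strong convexity gives
\[
 \|q_\Psi(a)-q_{\Psi'}(a')\|\le C\big(\|\nabla\Psi-\nabla\Psi'\|_\infty+\|a-a'\|\big).
\]
Hence the integrand $\ip{q_\Psi(Wx)-y}{\nabla\Phi(q_\Psi(Wx))-Vx}$ is bounded, and it is $C$-Lipschitz in $(\nabla\Psi,\nabla\Phi,Wx,Vx)$.

Fix a finite $1/n$-net of $\cF\times\cW$, with distance measured by gradients and by the Frobenius norm. The learner returns the first pair in the net with the smallest empirical gap. This choice is measurable, because the empirical gap is continuous in the sample. Theorem~\ref{thm:family}, applied to the empirical law, gives a limit of target links whose fitted forecast has nonpositive empirical gap. By the Lipschitz bound, the selected pair has empirical gap at most $C/n$.

It remains to bound the uniform deviation of the integrands. The set $\{(Wx_i)_{i\le n}/\sqrt n:W\in\cW\}$ has Gaussian width $R\,\E\|\sum_ig_ix_i^\top\|_F/\sqrt n\le RL\sqrt m$, where the $g_i$ are standard Gaussian in $H$. By (F3), the integrands satisfy $\log N_2(Ct)\le2\log\cN(t)+C/t^2$. Also $\cN(1)\le C$ by (F1). Now apply (F2).
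\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:samples}(b)]
Take $\cF=\cE(\beta,\lambda,M)$, whose links are $\beta$-Lipschitz. By (F1), $\log\cN(t)\le Ct^{-m}$. With $t_0=n^{-1/m}$, Lemma~\ref{lem:proper} gives $Cn^{-1/m}$. Markov's inequality finishes the proof.
\end{proof}

\subsection{Smoothed entropies}
We need the following result of Azagra, Le Gruyer, and Mudarra~\citep[Theorem~2.4]{azagra2018}. Suppose a function $f$ and a vector field $g$ on a subset of a Hilbert space satisfy
\[
 f(p)\ge f(q)+\ip{g(q)}{p-q}+\frac{\|g(p)-g(q)\|^2}{2\Lambda_0}\qquad\text{for all }p,q.
\]
Then $f$ has a convex extension to the whole space whose gradient is $\Lambda_0$-Lipschitz and extends $g$.

Let $\Phi\in\cE(\beta,\lambda,M)$, and note that $\lambda\ge1/\beta$. The function $\Phi-\|\cdot-u\|^2/(4\beta)$ is $1/(2\beta)$-strongly convex on $\Delta_K$ with $2\lambda$-Lipschitz gradient. It therefore satisfies the condition with $\Lambda_0=8\beta\lambda^2$. Put $\Lambda=\Lambda_0+1/(2\beta)$. Then $\Phi$ extends to a member of the convex family
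\[
 \cG=\Big\{\Phi:u+H\to\R\ \Big|\ \Phi\text{ is }\tfrac1{2\beta}\text{-strongly convex},\ \nabla\Phi\text{ is }\Lambda\text{-Lipschitz},\ \|\nabla\Phi(u)\|\le M\Big\}.
\]

Fix a smooth probability density $\chi$ on $H$ that is supported in the unit ball and is a nonincreasing function of the radius. For $0<h\le1$, put $\chi_h(z)=h^{-m}\chi(z/h)$ and $\Phi_h=\Phi*\chi_h$. For $\Phi\in\cG$, convexity, smoothness, and the symmetry of $\chi$ give
\begin{equation}\label{eq:moll}
 \Phi\le\Phi_h\le\Phi+\Lambda h^2/2 .
\end{equation}
The restrictions of these $\Phi_h$ to $\Delta_K$ form a convex family $\cG_h$. It meets the assumptions of Lemma~\ref{lem:proper} with constants independent of $h$. For $1\le j\le m$, the derivatives of order $j$ of $\nabla\Phi_h$ are bounded by $Ch^{1-j}$; to see this, place $j-1$ derivatives on the kernel. Applying (F1) with $r=1$ and with $r=m$ gives $\log\cN(t)\le C\min\{t^{-m},h^{1-m}/t\}$. Split the integral at $t=h$ and use $m\ge3$ to get
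\begin{equation}\label{eq:integral}
 \int_0^1\sqrt{\log\cN(t)}\,dt\le Ch^{1-m/2}.
\end{equation}

\subsection{Removing the smoothing}
\begin{lemma}\label{lem:split}
Let $P=p(X)$ be a fixed forecast and let $0<h\le1$. From $2n$ samples one can deterministically construct a Borel map $\pi:\Delta_K\to\Delta_K$ with
\[
 \ES\sup_{\Phi\in\cG}\big(\E L_\Phi(\pi(P),Y)-\E L_{\Phi_h}(P,Y)\big)_+\le C\Big(h^2+\frac{h^{-m}}n\Big).
\]
\end{lemma}
\begin{proof}
Partition $\Delta_K$ into $J\le Ch^{-m}$ Borel cells $E_j$ of diameter at most $h$, and fix $c_j\in E_j$. Let $\mu_j=\Pr(P\in E_j)$, and let $T=c_j$ on $\{P\in E_j\}$. Sums over $j$ omit cells with $\mu_j=0$. For an open ball $O\subset u+H$, put
\[
 \xi_j(O)=\E\big[(Y-c_j)\one\{P\in E_j\cap O\}\big],\qquad b_j=\sup_O\|\xi_j(O)\| .
\]
The supremum is unchanged if we use only balls with rational center and radius.

\emph{Rounding.} Let $\Phi\in\cG$ and $q\in E_j$. Convexity of $\Phi_h$ and \eqref{eq:moll} give
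\[
 L_{\Phi_h}(q,y)\ge-\Phi_h(c_j)+\ip{\nabla\Phi_h(q)}{c_j-y}
 \ge L_\Phi(c_j,y)-\frac{\Lambda h^2}2-\ip{\nabla\Phi_h(q)-\nabla\Phi(c_j)}{y-c_j}.
\]
Moreover,
\[
 \nabla\Phi_h(q)-\nabla\Phi(c_j)=\int_{\|z-c_j\|\le2h}\int_0^{\chi_h(0)}\big(\nabla\Phi(z)-\nabla\Phi(c_j)\big)\one\{\chi_h(q-z)>t\}\,dt\,dz .
\]
As a function of $q$, each indicator is that of an open ball. Its vector coefficient has norm at most $2\Lambda h$, and the domain of integration has measure at most $C$. Taking expectations and summing over cells gives
\begin{equation}\label{eq:round}
 \E L_\Phi(T,Y)\le\E L_{\Phi_h}(P,Y)+Ch^2+Ch\sum_jb_j .
\end{equation}

\emph{Splitting.} Let $\widehat\xi_j$ be the empirical version of $\xi_j$ on the first $n$ samples. It takes finitely many values, so there is a first rational ball $O_j$ that maximizes $\|\widehat\xi_j\|$. Let $\zeta_j$ be the supremum of $\|\widehat\xi_j-\xi_j\|$ over rational balls. Balls form a VC class, so (F4) applies to each coordinate with envelope $\one\{P\in E_j\}$. Thus
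\begin{equation}\label{eq:vc}
 b_j\le\|\xi_j(O_j)\|+2\zeta_j,\qquad \ES\sum_j\zeta_j\le C\sum_j\sqrt{\mu_j/n}\le C\sqrt{J/n}.
\end{equation}
Call the sets $E_j\cap O_j$ and $E_j\setminus O_j$ pieces. Let $\overline P$ be the conditional mean of $Y$ given the piece that contains $P$. For any forecast $U$ that is constant on pieces,
\[
 \E L_\Phi(U,Y)-\E L_\Phi(\overline P,Y)=\E\big[\Phi(\overline P)-\Phi(U)-\ip{\nabla\Phi(U)}{\overline P-U}\big].
\]
This lies between $\E\|\overline P-U\|^2/(4\beta)$ and $\Lambda\E\|\overline P-U\|^2/2$. For $U=T$, the pieces $E_j\cap O_j$ alone give $\E\|\overline P-T\|^2\ge\sum_j\|\xi_j(O_j)\|^2/\mu_j$. Combining this with \eqref{eq:round} and \eqref{eq:vc},
\[
 \E L_\Phi(\overline P,Y)-\E L_{\Phi_h}(P,Y)\le Ch^2+Ch\sum_j\zeta_j+\sum_j\Big(Ch\|\xi_j(O_j)\|-\frac{\|\xi_j(O_j)\|^2}{4\beta\mu_j}\Big).
\]
The $j$th term of the last sum is at most $C^2\beta h^2\mu_j$, so that sum is $O(h^2)$.

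\emph{Estimating the means.} On each piece, let $\pi$ be the mean label of those among the last $n$ samples that fall in it, or $u$ if there are none. If a piece of mass $\mu>0$ receives $N$ samples, its conditional mean squared error is at most $2/(N+1)$. Since $N$ is binomial, $\ES[1/(N+1)]\le1/(n\mu)$. Hence $\ES\,\E\|\pi(P)-\overline P\|^2\le4J/n$.

For every $\Phi\in\cG$, the difference in the statement is at most
\[
 Ch^2+Ch\sum_j\zeta_j+\frac\Lambda2\E\|\pi(P)-\overline P\|^2 .
\]
This bound does not depend on $\Phi$. Its expectation is at most $C(h^2+h\sqrt{J/n}+J/n)$, which is $O(h^2+J/n)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:samples}(a)]
Use $3n$ samples and put $h=n^{-1/(m+2)}$. Apply Lemma~\ref{lem:proper} to $\cG_h$ on the first $n$ samples, with $t_0=1/n$, and let $P=q_\Psi(WX)$. We have $h^{1-m/2}/\sqrt n=h^2$, and $\log(2n)/\sqrt n\le Ch^2$ because $m\ge3$. So \eqref{eq:integral} gives $\ES(\gap(\Psi,W))_+\le Ch^2$. Since $\Phi_h\ge\Phi$, we have $\ell_{\Phi_h}\le\ell_\Phi$. Therefore
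\[
 \E L_{\Phi_h}(P,Y)\le\E\ell_\Phi(VX,Y)+\gap(\Psi,W)\qquad(\Phi\in\cG,\ V\in\cW).
\]
Apply Lemma~\ref{lem:split} to $P$ on the other $2n$ samples, and note that $h^{-m}/n=h^2$. For the forecast $\pi(q_\Psi(Wx))$, the positive part of the worst regret has expectation at most $Ch^2=Cn^{-2/(K+1)}$. By Markov's inequality, $n=O(\varepsilon^{-(K+1)/2})$ suffices.
\end{proof}

\section{Sample lower bounds}\label{app:lower}
\subsection{A family of perturbed entropies}
Fix $\alpha$ with $1/\beta<\alpha<\min\{\lambda,M\}$. Identify the feature space $\R^m$ with $H$, and write $X=(\alpha\sqrt m/R)Z$. The comparator $V_0=(R/\sqrt m)I$ has Frobenius norm $R$ and score $\alpha Z$. We regard forecasts as functions of $z$. Fix $r>0$ with $3r\le1/(2K)$ and $2r\alpha\sqrt m/R\le L$. Then every $\|z\|\le2r$ is an admissible feature, and all coordinates of $u+z$ are at least $1/(2K)$ when $\|z\|\le3r$.

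Fix a unit vector $v\in H$ and a smooth function $\psi:H\to\R$, supported in the open unit ball, with $\nabla\psi=v$ on the closed ball of radius $1/2$. For $0<h\le r$, let $z_1,\dots,z_J$ be a maximal $2h$-separated set in the ball of radius $r/2$. Comparing volumes gives $J\ge(r/4h)^m$. For $s\in\{\pm1\}^J$, define
\[
 \Phi_s(q)=\frac\alpha2\|q-u\|^2+F_s(q),\qquad
 F_s(q)=\gamma h^2\sum_js_j\,\psi\Big(\frac{q-u-z_j}h\Big).
\]
The summands have disjoint supports, so the gradient and Hessian of $F_s$ are $O(\gamma)$ uniformly in $h$ and $s$. Fix $\gamma\in(0,\alpha/2]$ small enough that every $\Phi_s$ lies in $\cE(\beta,\lambda,M)$.

\subsection{Arbitrary forecasts}
\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:samples}(a)]
Let $Z$ be uniform on $\{z_1,\dots,z_J\}$, with conditional label mean $\eta_s(z_j)=u+z_j-(\gamma h/\alpha)s_jv$. Then $\nabla\Phi_s(\eta_s(z_j))=\alpha z_j$, so $V_0$ is Bayes optimal for $\Phi_s$. The regret of any forecast $p$ for $\Phi_s$ is therefore at least $\E\|p(Z)-\eta_s(Z)\|^2/(2\beta)$.

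Estimate $s_j$ by the sign of $\ip{u+z_j-p(z_j)}v$. Each wrong sign contributes at least $ch^2/J$ to the regret. Flipping one sign changes the law of one observation by at most $Ch^2/J$ in KL divergence, because all class probabilities are at least $1/(2K)$. If $n\le cJ/h^2$, Pinsker's inequality bounds the total variation between the two sample laws by $1/4$.

Under a uniform prior on $s$, each sign is then wrong with probability at least $3/8$. So at least $J/8$ signs are wrong with probability at least $2/7>1/4$, and on that event the regret is at least $ch^2/8$. The same holds for some fixed $s$. Taking $h=C\sqrt\varepsilon$ shows that an $\varepsilon$-accurate learner needs $n\ge ch^{-m-2}=\Omega(\varepsilon^{-(K+1)/2})$.
\end{proof}

\subsection{Lipschitz forecasts}
\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:samples}(b)]
We use only that the output $p:H\to\Delta_K$ is $B_0$-Lipschitz in $z$, for a constant $B_0\ge1$. For small $\delta>0$, let $Z$ be uniform on the $N=\Theta(\delta^{-m})$ points of a cubic grid of spacing $\delta$ that lie in the ball of radius $2r$. Draw independent uniform signs $\omega_z$, and let the conditional label mean be $\eta(z)=u+z+r\omega_zv$.

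Take $h=B_0\sqrt m\,\delta$, so that $J\ge c_0N$ for a constant $c_0>0$. Suppose $n\le\kappa N$, where $\kappa\le c_0/2$ will be chosen below. No other constant depends on $\kappa$. Probabilities and $\ES$ now include the signs and the learner's randomness.

\emph{A regret inequality.} Put $f(z)=p(z)-u-z$. With sums over $z$ running over the grid, define
\[
 T=\frac1N\sum_z\omega_z\ip{f(z)}v,\qquad
 A_j=\sum_z\Big\langle\nabla\psi\Big(\frac{p(z)-u-z_j}h\Big),\,p(z)-\eta(z)\Big\rangle .
\]
For the entropy $\frac\alpha2\|q-u\|^2$, the risk of $p$ minus that of $V_0$ is
\[
 \frac\alpha{2N}\sum_z\big(\|f(z)-r\omega_zv\|^2-r^2\big)=\frac\alpha{2N}\sum_z\|f(z)\|^2-\alpha rT .
\]
Adding $F_s$ to the entropy changes the forecast loss by $-F_s(p)+\ip{\nabla F_s(p)}{p-y}$. It changes the comparator loss by at most $\|F_s\|_\infty\le Ch^2$. Choosing $s_j=\operatorname{sign}A_j$ shows that the worst regret is at least
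\begin{equation}\label{eq:lb}
 \frac\alpha{2N}\sum_z\|f(z)\|^2+\frac{\gamma h}N\sum_j|A_j|-\alpha r|T|-C\delta^2 .
\end{equation}

\emph{The term $T$ is small.} Let $S$ be the set of sampled grid points. It is independent of $\omega$, and $|S|\le\kappa N$. On the ball of radius $2r$, the function $\ip fv$ is bounded by $2$ and is $(B_0+1)$-Lipschitz. Taking the supremum over all such functions and using (F1) and (F2), we bound the expected absolute sum over $S$ by $C(\kappa N)^{1-1/m}$.

Conditionally on the sample, the learner's randomness, and the signs on $S$, the forecast is fixed and the other signs are independent and uniform. The sum over the unseen points thus has expected absolute value at most $2\sqrt N$. By Markov's inequality, with probability at least $7/8$,
\begin{equation}\label{eq:T}
 |T|\le C\big(\kappa^{1-1/m}\delta+\delta^{m/2}\big).
\end{equation}

\emph{One of the first two terms is large.} Keep the same conditioning. Suppose first that $\|f(z_0)\|>r/2$ at some $z_0\in H$ with $\|z_0\|\le r$. Then $\|f\|\ge r/4$ on the ball of radius $r/(4B_0+4)$ around $z_0$. For small $\delta$ this ball contains a constant fraction of the grid, so the first term of \eqref{eq:lb} is at least a positive constant.

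Otherwise, for each $j$, the continuous map $z\mapsto z_j-f(z)$ sends the ball of radius $r$ into itself. By Brouwer's theorem it has a fixed point, and there $p=u+z_j$. A grid point $z_j'$ lies within $\delta\sqrt m/2$ of this fixed point, so $\|p(z_j')-u-z_j\|\le h/2$. The points $z_j'$ are distinct, because the $z_j$ are $2h$-separated. Since $|S|\le J/2$, at least $J/2$ of them are unseen.

If $z'_j$ is unseen, $A_j$ equals $-r\omega_{z_j'}$ plus a term independent of that sign. Hence $|A_j|\ge r$ with conditional probability at least $1/2$. The bumps have disjoint supports, so different $A_j$ involve disjoint sets of signs and are conditionally independent. By Hoeffding's inequality, for small $\delta$ we have $\sum_j|A_j|\ge rJ/8$ with conditional probability at least $7/8$. The second term of \eqref{eq:lb} is then at least $\gamma rc_0h/8$.

\emph{Conclusion.} With probability at least $3/4$, inequality \eqref{eq:T} holds and the first two terms of \eqref{eq:lb} sum to at least $c_1\delta$, where $c_1>0$ is independent of $\kappa$. Choose $\kappa$ small, and then $\delta$ small. Since $m\ge3$, the negative terms total at most $c_1\delta/2$. Thus, for some fixed $\omega$, the regret is at least $c_1\delta/2$ with probability at least $3/4$. Taking $\delta=4\varepsilon/c_1$ shows that an $\varepsilon$-accurate learner needs $n>\kappa N=\Omega(\varepsilon^{-(K-1)})$.
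\end{proof}

\end{document}
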